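# THE RANGE OF SHARP MODERATE DEVIATIONS IN NONLINEAR BIFURCATING AUTOREGRESSIVE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The moderate deviation principle of Bitseki Penda and Olivier gives the Nadaraya–Watson estimator of a bifurcating autoregression the same logarithmic tail asymptotics as with independent data. We determine when the tail probabilities themselves are equivalent, for bounded, locally Hölder autoregressive functions and a smooth positive noise density with exponential tails. Let $N$ be the sample size, $h$ the bandwidth and $s$ the speed. Let $r_n$ be the distance to equilibrium of a random lineage after the $n$ observed generations, and suppose that its geometric rate $\rho$ is not $1/\sqrt2$. Under two explicit non-degeneracy conditions, equivalence holds if and only if $s^3h/N\to0$ and $sr_n\to0$. We also expand the logarithm of the ratio over the whole moderate range. When $\rho>1/\sqrt2$ and $sr_n\to\infty$, the expansion contains a positive term of exact order $(sr_n)^{\log2/\log(2\rho)}$.

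## 1. Introduction

### 1.1. NBAR processes

Bifurcating autoregressions were introduced by Cowan and Staudte [10] to model cell lineages. We consider the nonlinear version (NBAR) studied in [7, 8]. The daughters of an individual $k\ge1$ are $2k$ and $2k+1$. We write $\mathbb G_m=\{2^m,\dots,2^{m+1}-1\}$, $\mathbb T_m=\mathbb G_0\cup\dots\cup\mathbb G_m$ and $\mathbb T_{-1}=\emptyset$.

**Definition 1.** Let the pairs $(\varepsilon_{2k},\varepsilon_{2k+1})$, $k\geq 1$, be independent and centered, with density $G$. Let $X_1$ be independent of them, with an arbitrary law. The NBAR process with autoregressive functions $f_0,f_1$ is given by
$$X_{2k}=f_0(X_k)+\varepsilon_{2k},\qquad X_{2k+1}=f_1(X_k)+\varepsilon_{2k+1}.$$

Put $\mathcal F_m=\sigma(X_k,k\in\mathbb T_m)$, and let $G_0,G_1$ be the marginals of $G$. The traits along a uniformly chosen lineage form the tagged-branch chain of Guyon [13]. Its transition density is
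$$Q(y,y')=\tfrac12G_0\big(y'-f_0(y)\big)+\tfrac12G_1\big(y'-f_1(y)\big),$$
and its invariant density is denoted by $\nu$.

### 1.2. The estimator and its independent counterpart

Fix $x\in\mathbb R$ and put $N=|\mathbb T_n|$. Given a kernel $K$, a bandwidth $h=h_n$ and a threshold $\varpi_n>0$, the estimator of [7, 8] is
$$\widehat f_{0,n}(x)=\frac{\sum_{k\in\mathbb T_n}K\big(\frac{x-X_k}{h}\big)X_{2k}}{\big(\sum_{k\in\mathbb T_n}K\big(\frac{x-X_k}{h}\big)\big)\vee(Nh\varpi_n)}.$$
The results for $f_1$ follow by exchanging the two sisters. For a scale $b_n$ and $\delta>0$, set
$$p_n(\pm\delta)=\mathbb P\Big(\pm\frac{Nh}{b_n}\big(\widehat f_{0,n}(x)-f_0(x)\big)>\delta\Big).$$
Define $p_n^{\rm ind}(\pm\delta)$ in the same way, after replacing the pairs $(X_k,X_{2k})$ by $N$ independent copies of $(X,f_0(X)+\varepsilon)$. Here $X\sim\nu$ and $\varepsilon\sim G_0$ are independent.

### 1.3. Objective

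Put $s_n=b_n^2/(Nh)$, $\sigma^2=\operatorname{Var}\varepsilon_2$ and $v=\sigma^2\int K^2$. The moderate deviation principle of [8] asserts that
$$\log p_n(\delta)\sim-\frac{\nu(x)\delta^2}{2v}\,s_n\qquad\text{for }1\ll s_n\ll Nh. \tag{1}$$
It is stated under an assumption that forces the ergodicity rate of $Q$ to be below $1/2$. The right-hand side is the same as for independent data.

Relation (1) leaves a factor $e^{o(s_n)}$ undetermined, which matters when a small error probability has to be calibrated. We ask how far (1) can be improved to $p_n(\delta)\sim p_n^{\rm ind}(\delta)$. For smooth noise with exponential tails, we find two obstructions.

* *Feedback.* The responses that produce an estimation error are also design points, so the error changes the design near $x$. This effect can appear at speed $(N/h)^{1/3}$, however fast the chain mixes.
* *Ancestry.* The first generations can deplete the design near $x$ at little cost. When the ergodicity rate exceeds $1/\sqrt2$, this produces a correction with a non-classical exponent, which can start at an arbitrarily small power of $N$.

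We compute both corrections, and show that they determine the exact range of equivalence when they do not degenerate.

Earlier work on bifurcating models gives central limit theorems for kernel estimators [3, 7], deviation inequalities [4, 5, 6] and logarithmic moderate deviations [2, 4, 5, 8]. To our knowledge, none of it controls the relative error of a tail probability. Sharp deviations of kernel estimators with independent data were studied by Joutard [14], and Cramér-type results for Galton–Watson processes appear in [11]. For time series, autoregression is compared with regression in [18] at the level of limit laws, and in [12] at the level of experiments.

The value $1/\sqrt2$ is the threshold of Kesten and Stigum [15]. The exponent of our second correction was found by Müller-Hartmann and Zittartz [17] for the free energy of the Ising model on a Cayley tree. Example 10 explains the connection.

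## 2. Sharp moderate deviations

### 2.1. Model constraints

**Assumption 2.** The density $G$ is positive and $C^\infty$. For some $c_0>0$, $G$ and each of its partial derivatives are $O(e^{-2c_0(|y_0|+|y_1|)})$. The functions $f_0,f_1$ are bounded and measurable, and are Hölder of order $\beta>0$ near $x$.

Every non-degenerate centered Gaussian density is allowed. Our condition on the noise is stronger than the tail and smoothness conditions of [8]. On the other hand, we do not require the ergodicity rate to be small. Set
$$r_m=\sup_y\int|Q^m(y,y')-\nu(y')|\,dy',\qquad \rho=\lim_{m\to\infty}r_m^{1/m}\in[0,1).$$

**Assumption 3.** The kernel is bounded with compact support, and $\int y^jK(y)dy=\mathbf 1_{\{j=0\}}$ for $0\le j\le n_0$, where $n_0>\beta$ is an integer. We have $h\propto N^{-\alpha}$ with $\alpha\in(0,1)$, $\varpi_n\to0$, and
$$s_n\to\infty,\qquad \eta_n:=\frac{b_n}{Nh}+h+\frac{Nh^{1+\beta}}{b_n}\to0. \tag{2}$$
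In the borderline case $\rho=1/\sqrt2$, and only then, we also require $b_n/(Nh)=O(N^{-c})$ for some $c>0$.

Condition (2) is equivalent to conditions (i)–(iii) of [8, Theorem 6].

The strength of the feedback is measured by
$$A(x)=g(x)+\sum_{i\ge1}\int g(y)\big(Q^i(y,x)-\nu(x)\big)dy,$$
where the series converges geometrically and
$$g(y)=\tfrac12\big(y-f_0(x)\big)G_0\big(y-f_0(x)\big)+\tfrac12\int y_0\,G\big(y_0,y-f_1(x)\big)dy_0 .$$
Note that $\int g=0$. The effect of ancestry is measured by
$$\Psi_n(t)=\log\mathbb E\,e^{-t\Sigma_n},\qquad \Sigma_n=\sum_{k\in\mathbb T_{n-1}}\big(Q(X_k,x)-\nu(x)\big).$$

**Definition 4.** When $\rho>0$, the point $x$ is *regular* if
$$\liminf_{m\to\infty} r_m^{-1}\sup_y|Q^m(y,x)-\nu(x)|>0.$$

By Lemma 11, the regular points always include a nonempty open set. With Gaussian noise, all but finitely many points of any compact interval are regular.

### 2.2. Main results

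Put
$$e_n=\frac{b_n^3}{N^2h}=\Big(\frac{s_n^3h}{N}\Big)^{1/2}.$$
If $\rho>1/\sqrt2$, put
$$\kappa=\frac{\log2}{\log(2\rho)}\in(1,2),\qquad d_n=(s_nr_n)^\kappa .$$
If $\rho\le1/\sqrt2$, put $d_n=0$. Assumptions 2 and 3 are in force in all the statements below.

**Theorem 5.** *For every $\delta\neq0$,*
$$\log\frac{p_n(\delta)}{p_n^{\rm ind}(\delta)}=-\frac{\nu(x)A(x)}{2v^2}\,\delta^3e_n+\Psi_n\Big(\frac{\delta^2s_n}{vN}\Big)+o(1+e_n+d_n). \tag{3}$$
*If $\rho\le1/\sqrt2$, the term $\Psi_n$ is itself $o(1+e_n)$.*

The argument of $\Psi_n$ in (3) is $o(h)$, so the next theorem gives the size of that term.

**Theorem 6.** *Let $\rho>1/\sqrt2$. There are $c,C>0$ such that, for large $n$ and all $t\in(0,h]$,*
$$|\Psi_n(t)|\le C\big(Ntr_n+(Ntr_n)^\kappa\big),$$
*and, if $x$ is regular,*
$$\Psi_n(t)\ge c\,(Ntr_n)^\kappa-C.$$

Both corrections in (3) are $o(s_n)$, so (1) cannot detect them. They nevertheless mark the limit of its improvement.

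**Corollary 7.** *If*
$$s_n^3h/N\to0\qquad\text{and}\qquad s_nr_n\to0, \tag{4}$$
*then $p_n(\delta)\sim p_n^{\rm ind}(\delta)$ for every $\delta\ne0$. Conversely, suppose that $A(x)\ne0$ and, if $\rho>1/\sqrt2$, that $x$ is regular. Then equivalence for every $\delta\neq0$ implies (4).*

For smaller speeds one can compare directly with the Gaussian tail. Let $\Phi$ be the standard normal distribution function and put $z_n=|\delta|\,(\nu(x)s_n/v)^{1/2}$. We write $\asymp$ when the ratio of two quantities is eventually bounded between two positive constants.

**Corollary 8.** *Suppose that $s_n\eta_n\to0$, that $\rho>1/\sqrt2$ and that $x$ is regular. Then $p_n(\delta)\sim1-\Phi(z_n)$ for every $\delta\neq0$ if and only if $s_nr_n\to0$. If $s_nr_n\to\infty$, then*
$$\log\frac{p_n(\delta)}{1-\Phi(z_n)}\asymp(s_nr_n)^\kappa .$$

For $s_n=N^\gamma$, the condition $s_n\eta_n\to0$ reads
$$\gamma<\min\{(1-\alpha)/3,\ \alpha,\ (2\beta+1)\alpha-1\}. \tag{5}$$

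**Example 9 (fast mixing).** Take $f_0=f_1=0$ and $G(y_0,y_1)\propto e^{-y_0^4-y_1^4}$. The ergodicity condition of [8, Assumption 3] holds, with $\ell=0.1$ and $R_3=0.7$ in the notation used there. Here $\rho=0$ and $A(x)=xG_0(x)/2$. Recall that $e_n=Nh^2(b_n/(Nh))^3$. Hence, at any $x\neq0$, equivalence holds over the whole range (2) if and only if $\alpha\ge1/2$.

**Example 10 (slow mixing).** Take independent standard Gaussian noises and $f_0=f_1=\ell\operatorname{sgn}$, with $\ell>0$ and $\operatorname{sgn}0=1$. Then $\rho=2\Phi(\ell)-1$ and
$$Q^m(y,x)-\nu(x)=\tfrac12\rho^{m-1}\operatorname{sgn}(y)\big(\Phi'(x-\ell)-\Phi'(x+\ell)\big).$$
Thus $r_m=\rho^m$ and every $x\ne0$ is regular. The signs of the $X_k$ form an Ising model on the tree, and $\Sigma_n$ is a multiple of its magnetization.

Given any $\gamma>0$ satisfying (5), choose $\ell$ so that $\rho>2^{-\gamma}$. At speed $N^\gamma$, the error probability exceeds the Gaussian one by a factor of at least $\exp(c\,(2^\gamma\rho)^{\kappa n})$. So no polynomial range of speeds works for all bounded autoregressive functions.

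The discontinuity of $\operatorname{sgn}$ plays no role. For $\lambda\in(0,1)$ and small $a>0$, the function
$$f_0(y)=f_1(y)=a^{-1}\arcsin\big(\lambda e^{a^2/2}\sin ay\big)$$
is a bounded analytic contraction. It satisfies $Q\sin(a\,\cdot)=\lambda\sin(a\,\cdot)$, so that $\rho\ge\lambda$.

## 3. Proofs

### 3.1. Preliminaries

For a bounded measurable complex function $a$, write $\bar a=a-\nu(a)$ and $Ra=Qa-\nu(a)$. Then $r_m$ is the operator norm of $R^m$ for the supremum norm $|\cdot|_\infty$. The letters $c,C$ denote positive constants, and $n$ is always large. The next two lemmas are proved in the Appendix.

**Lemma 11.** *The invariant density exists and is positive, and $\rho<1$. If $\rho>0$, then $r_m\asymp(m+1)^J\rho^m$ for some integer $J\ge0$, and the regular points include a nonempty open set. If moreover $G$ is Gaussian, the other points have no accumulation point.*

The second lemma is a saddle-point estimate in the manner of Bahadur and Ranga Rao [1] and of Chaganty and Sethuraman [9].

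**Lemma 12.** *Let $z_n\to\infty$, and let $Z_n$ be real random variables. Assume the following.*

*(a) For complex $|\theta|<3$ we have $\mathbb Ee^{\theta Z_n}=e^{\Lambda_n(\theta)}$, where $\Lambda_n$ is holomorphic and real on the real axis, and $z_n^{-2}\Lambda_n(\theta)\to\theta^2/2-\theta$ uniformly.*

*(b) There is $c>0$ such that, for every $u_0$ and all large $n$,*
$$|\mathbb Ee^{(\theta+iu)Z_n}|\le e^{-cz_n^2u^2}\,\mathbb Ee^{\theta Z_n}\qquad(0\le\theta\le2,\ |u|\le u_0).$$

*Then the minimizer $\theta_n$ of $\Lambda_n$ on $[0,2]$ tends to $1$, and*
$$\mathbb P(Z_n>0)\sim\frac{e^{\Lambda_n(\theta_n)}}{z_n\sqrt{2\pi}}.$$
*Moreover, $\mathbb P(Z_n>y)\le Cz_n^{-1}e^{\Lambda_n(\theta)-\theta y}$ for all $y\in\mathbb R$ and $\theta\in[1/2,2]$.*

We now introduce the scales used in the proofs. If $\rho\ge1/\sqrt2$, put $\bar\rho=\rho$ and take $J$ from Lemma 11. Otherwise, fix $\bar\rho\in(\rho\vee\frac12,1/\sqrt2)$ and put $J=0$. In both cases $r_j\le C(j+1)^J\bar\rho^j$ and $2\bar\rho>1$. For $0<t\le h$ and $0\le m\le n$, set
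$$\omega_j=t(j+1)^J(2\bar\rho)^j,\qquad V_m=\sum_{j=0}^{n-m}2^{n-j}\omega_j^2.$$
For $i\le j$ we have $t\le\omega_i\le(2\bar\rho)^{i-j}\omega_j$. Consequently,
$$V_m\le C2^m\omega_{n-m}^2\quad\text{and}\quad\omega_n\asymp Ntr_n\qquad\text{if }\rho>1/\sqrt2. \tag{6}$$

Let $m_0\ge0$ be the least integer with $(2\bar\rho)^{m_0}\ge\omega_n$, and put $\bar\kappa=\log2/\log(2\bar\rho)>1$. Since $t\le h$,
$$2^{m_0}\asymp1+\omega_n^{\bar\kappa},\qquad \omega_n^{\bar\kappa}=2^n\big(t(n+1)^J\big)^{\bar\kappa}=o(Nt),\qquad n-m_0\ge cn. \tag{7}$$

Finally, put $q=Q(\cdot,x)$, so that $R^i\bar q=Q^{i+1}(\cdot,x)-\nu(x)$. Set
$$\chi_j=\sum_{i<j}(2R)^i\bar q,\qquad Y_m=-t\sum_{k\in\mathbb G_m}\chi_{n-m}(X_k).$$
Note that $t|\chi_j|_\infty\le C\omega_j$.

**Lemma 13.** *For $0\le m\le n$,*
$$-C2^mt\le\Psi_n(t)-\log\mathbb Ee^{Y_m}\le C(2^mt+V_m).$$
*Moreover, $\mathbb E(t\Sigma_n)^2\le CV_0$.*

*Proof.* We have
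$$\mathbb E[-t\Sigma_n\mid\mathcal F_m]=Y_m-t\sum_{k\in\mathbb T_{m-1}}\bar q(X_k).$$
Given $\mathcal F_{j-1}$, the $j$-th increment of this martingale is a sum of $2^{j-1}$ independent centered terms, each bounded by $C\omega_{n-j}$. Jensen's inequality gives the lower bound. Hoeffding's lemma, applied for $j=n,\dots,m+1$, gives the upper bound. The last claim follows from the orthogonality of the increments and from $|Y_0|\le C\omega_n$. ∎

### 3.2. Proof of Theorem 5

Fix $\delta\neq0$ and put
$$\tau=\frac{\delta b_n}{Nh},\qquad t=\frac{h\tau^2}{v}=\frac{\delta^2s_n}{vN}.$$
Then $\tau\to0$, $z_n^2=N\nu(x)t$ and $e_n\asymp Nh|\tau|t$. Write $\psi(y)=K((x-y)/h)$, and call $\{\psi\ne0\}$ the window. Set
$$\xi(y,y_0)=\frac\tau v\,\psi(y)\big(y_0-f_0(x)-\tau\big),\qquad S=\sum_{k\in\mathbb T_n}\xi(X_k,X_{2k}).$$
Whenever $\sum_{k\in\mathbb T_n}\psi(X_k)\ge Nh\varpi_n$, the event defining $p_n(\delta)$ coincides with $\{S>0\}$.

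We cut the tree at generation $m=m_0+M$, where $M$ is a large fixed integer, and put $p=n+1-m$. By (7),
$$p\to\infty,\qquad\omega_p\le(2\bar\rho)^{1-M},\qquad 2^m+e_n=o(z_n^2).$$
Constants will not depend on $M$, although the $o(\cdot)$ terms may. From (6) and (7),
$$2^{m_0}\asymp1+d_n,\qquad V_m\le C(2\rho^2)^{-M}2^{m_0}\qquad\text{if }\rho>1/\sqrt2. \tag{8}$$
We also have
$$2^{m_0}\le C+o(e_n),\qquad V_m\le V_0=o(e_n)\qquad\text{if }\rho\le1/\sqrt2. \tag{9}$$
Indeed, in this case $\bar\kappa\ge2$. Both $\omega_n^{\bar\kappa}$ and $V_0$ are then $O(Nt^2)=O(|\tau|e_n)$, up to a factor $n^{2J+1}$ when $\rho=1/\sqrt2$. The last part of Assumption 3 absorbs that factor.

Steps 1 to 3 compute the Laplace transform of $S$ given $\mathcal F_m$. Step 4 inverts it, and Step 5 removes the conditioning.

**Step 1. One generation.** Let $\mathcal C$ be the set of complex $C^{n_0}$ functions $\varphi$ with $|\varphi^{(j)}(y)|\le e^{-c_0|y|}$ for $0\le j\le n_0$. We use the seminorm
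$$\|a\|=\sup_{\varphi\in\mathcal C}\Big|\int a\varphi\Big|,\qquad\text{which satisfies}\quad\|a\|\le C|a|_\infty\wedge\int|a|.$$
The functions $Q(y,\cdot)$, $\nu$ and $g$ lie in a fixed multiple of $\mathcal C$. In particular $|Qa|_\infty+|\nu(a)|\le C\|a\|$, and therefore $\|R^ia\|\le C(i+1)^J\bar\rho^i\|a\|$.

For complex $|\theta|<3$, define
$$P(a,b)(y)=\iint a(y_0)b(y_1)\,e^{\theta\xi(y,y_0)}G\big(y_0-f_0(y),y_1-f_1(y)\big)dy_0dy_1,$$
$$w=P(1,1)-1,\qquad Ha=\tfrac12\big(P(a,1)+P(1,a)\big)-Qa.$$
Both $w$ and $Ha$ vanish outside the window.

The derivatives in $(y_0,y_1)$ of the kernel of $P$ are $O(e^{-c_0(|y_0|+|y_1|)})$, uniformly in $y$ and $\theta$. Replacing $e^{\theta\xi}$ by $e^{\theta\xi}-1$ gains a factor $|\tau|$. Integrating in one variable at a time gives
$$|P(a,b)|_\infty\le C\|a\|\|b\|,\qquad |Ha|_\infty\le C|\tau|\|a\|,\qquad\|Ha\|\le Ch|\tau|\|a\|,\qquad|w|_\infty\le C|\tau|. \tag{10}$$

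Put $\Delta=f_0-f_0(x)$. On the window,
$$w=\frac{\theta\tau}{v}\psi\,(\Delta-\tau)+\frac{\theta^2\tau^2}{2v^2}\psi^2\big(\sigma^2+(\Delta-\tau)^2\big)+O(|\tau|^3).$$
For $\varphi\in\mathcal C$, the function $\Delta\varphi$ vanishes at $x$ and is $\beta$-Hölder near $x$, uniformly in $\varphi$. The vanishing moments of $K$ thus give $\int\psi\Delta\varphi=O(h^{1+\beta})$. Hence, uniformly in $\varphi\in\mathcal C$ and in $\theta$,
$$\int w\varphi=t\Big[\Big(\frac{\theta^2}2-\theta\Big)\varphi(x)+O(\eta_n)\Big]. \tag{11}$$
In particular $\|w\|\le Ct$. In the independent model, the log-Laplace transform of $S$ is
$$\Lambda^{\rm ind}(\theta)=N\log\big(1+\nu(w)\big)=z_n^2\Big(\frac{\theta^2}2-\theta+O(\eta_n)\Big). \tag{12}$$

We need two more estimates at $\theta=1$. First, (11) applied to $Q(y,\cdot)$ and to $\nu$ gives
$$|2R\bar w+t\bar q|_\infty=o(t). \tag{13}$$
Second, expand $e^\xi-1$ to first order and use the continuity of $f_0,f_1$ at $x$. For $y$ in the window, the kernel of $a\mapsto Ha(y)$ differs from $(\tau/v)\psi(y)g$ by an element of $o(|\tau|)\,\mathcal C$, uniformly in $y$. Since $\int K=1$,
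$$\nu(Ha)=\frac{h\tau\nu(x)}{v}\int ag+o\big(h|\tau|\,\|a\|\big). \tag{14}$$

**Step 2. Iteration along the tree.** Let $U_0=1$ and $U_{j+1}=P(U_j,U_j)$. By the branching property,
$$U_j(y)=\mathbb E\Big[\exp\Big(\theta\sum_{k\in\mathbb T_{j-1}}\xi(X_k,X_{2k})\Big)\Bigm|X_1=y\Big].$$
We normalize this recursion by setting $a_0=0$ and
$$\gamma_j=\nu\big(P(1+a_j,1+a_j)\big),\qquad1+a_{j+1}=\gamma_j^{-1}P(1+a_j,1+a_j).$$
Then $\nu(a_j)=0$ and $U_j=(1+a_j)\prod_{i<j}\gamma_i^{2^{j-1-i}}$. By bilinearity, $\gamma_0=1+\nu(w)$ and
$$\gamma_j=\gamma_0+2\nu(Ha_j)+\nu\big(P(a_j,a_j)\big),\qquad a_{j+1}=\gamma_j^{-1}\Big(\bar w+2Ra_j+\overline{2Ha_j+P(a_j,a_j)}\Big). \tag{15}$$

The linearized recursion has the solution $a_j^{\rm lin}=\sum_{i<j}(2R)^i\bar w$, and $\|a_j^{\rm lin}\|\le C_1\omega_j$ for some constant $C_1$. We claim that, for $M$ and then $n$ large, $a_j$ is well defined for all $j\le p$, and
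$$\|a_j\|\le2C_1\omega_j,\qquad\|a_j-a_j^{\rm lin}\|\le C\big(n^{J+1}h+\omega_j\big)\omega_j. \tag{16}$$

Suppose that the first bound holds for all $i<j$. By (10) and (15), $|\gamma_i-1|\le C\omega_i\le1/2$ and
$$\|a_{i+1}-\bar w-2Ra_i\|\le C(h\omega_i+\omega_i^2).$$
We propagate these errors by the powers of $2R$. Using $\omega_i\le(2\bar\rho)^{i-j}\omega_j$, we obtain
$$\|a_j-a_j^{\rm lin}\|\le C\sum_{i<j}(j-i)^J(2\bar\rho)^{j-i}(h\omega_i+\omega_i^2)\le C\big(n^{J+1}h\,\omega_j+\omega_j^2\big).$$
This is at most $C_1\omega_j$, because $n^{J+1}h\to0$ and $\omega_j\le(2\bar\rho)^{1-M}$. So (16) follows by induction.

From (10), (15) and (16) we also get
$$\log(\gamma_j/\gamma_0)=2\nu(Ha_j)+O(\omega_j^2),\qquad|a_p-2Ra_{p-1}|_\infty\le C(|\tau|+\omega_p^2). \tag{17}$$
In particular $|a_p|_\infty\le1/2$ when $M$ is large.

**Step 3. The conditional Laplace transform.** Write $S=S'+S''$, where $S'=\sum_{k\in\mathbb T_{m-1}}\xi(X_k,X_{2k})$ is $\mathcal F_m$-measurable. Since $\sum_{j<p}2^{n-j}=N+1-2^m$,
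$$\mathbb E[e^{\theta S''}\mid\mathcal F_m]=\prod_{k\in\mathbb G_m}U_p(X_k)=\exp\big(\Lambda^{\rm ind}(\theta)+D(\theta)\big),$$
where
$$D(\theta)=(1-2^m)\log\gamma_0+\sum_{j<p}2^{n-j}\log\frac{\gamma_j}{\gamma_0}+\sum_{k\in\mathbb G_m}\log\big(1+a_p(X_k)\big).$$
All the logarithms are taken near $1$, so $D$ is holomorphic for $|\theta|<3$. The estimates below are uniform in $(X_k)_{k\in\mathbb T_m}$.

By (10) and (16),
$$2^{n-j}|\nu(Ha_j)|\le Ce_n(j+1)^J\bar\rho^j. \tag{18}$$
The same bound holds for $a_j^{\rm lin}$. Together with (8), (9) and (17), this yields
$$\sup_{|\theta|<3}|D(\theta)|\le C(e_n+2^m)=o(z_n^2). \tag{19}$$

Now let $\theta=1$. For fixed $j$, (16) gives $\|a_j-a_j^{\rm lin}\|=o(t)$. Moreover, $\sum_{j\ge1}2^{-j}a_j^{\rm lin}=\sum_{i\ge0}R^i\bar w$. By dominated convergence, justified by (18),
$$\sum_{j<p}2^{n-j+1}\nu(Ha_j)=N\,\nu\Big(H\sum_{i\ge0}R^i\bar w\Big)+o(e_n).$$
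By (11), (13) and $\int g=0$,
$$\int g\sum_{i\ge0}R^i\bar w=-\frac t2A(x)+o(t).$$
So (14) shows that the preceding sum equals $F+o(e_n)$, where
$$F=-\frac{Nh\tau t\,\nu(x)A(x)}{2v}=-\frac{\nu(x)A(x)}{2v^2}\,\delta^3e_n.$$

Next, (13) gives $2Ra_{p-1}^{\rm lin}=-t\chi_{n-m}+o(1)$ in supremum norm. By (16) and (17),
$$\log(1+a_p)=-t\chi_{n-m}+O(\omega_p^2)+o(1)$$
in supremum norm. As $2^m\omega_p^2\le CV_m$, we conclude that
$$D(1)=F+Y_m+O(V_m)+o(e_n+2^m). \tag{20}$$

**Step 4. Inversion.** We check condition (b) of Lemma 12, and display the argument of the Laplace transform as a superscript. For small real $a$ and $b$,
$$|\mathbb Ee^{(a+ib)\varepsilon_2}|\le e^{-\sigma^2b^2/4}\,\mathbb Ee^{a\varepsilon_2}.$$
Hence, for $\theta\in[0,2]$, bounded $u$ and large $n$,
$$|U_1^{\theta+iu}|\le(1-c\tau^2u^2\psi^2)\,U_1^\theta.$$
Integrating against $\nu$ and taking the $N$-th power proves (b) in the independent model.

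On the tree, insert this bound in the first argument of $U_2=P(U_1,U_1)$. The density $G_0(\cdot-f_0(y))$ is bounded below on the window, uniformly in $y$. The functions $U_1^\theta$ and $U_2^\theta$ tend uniformly to $1$, and so does $e^{\theta\xi(y,y_0)}$ for $y_0$ in the window. Therefore
$$|U_2^{\theta+iu}|\le e^{-ctu^2}U_2^\theta.$$
Each further iteration squares the factor $e^{-ctu^2}$. The product over $\mathbb G_m$ thus carries the factor $\exp(-c2^{n-1}tu^2)$. This proves (b) for the conditional laws of $S''$ and of $S$.

Let $p^*$ be the probability of $\{S>0\}$ in the independent model, and let $\theta^*$ minimize $\Lambda^{\rm ind}$ on $[0,2]$. By (12) and Lemma 12,
$$p^*\sim\frac{e^{\Lambda^{\rm ind}(\theta^*)}}{z_n\sqrt{2\pi}},\qquad\Lambda^{\rm ind}(\theta^*)=-\frac{z_n^2}2+O(s_n\eta_n). \tag{21}$$

Consider the event $E=\{|S'|\le2^m|\tau|^{1/2}\}$. On $E$, (19) shows that the conditional law of $S$ also satisfies (a). Lemma 12 applies along any sequence of conditioning values in $E$, so its conclusions are uniform on $E$.

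Let $\tilde\theta$ be the conditional minimizer. By the two minimizing properties, the conditional minimum minus $\Lambda^{\rm ind}(\theta^*)$ lies between $D(\tilde\theta)+\tilde\theta S'$ and $D(\theta^*)+\theta^*S'$. Both minimizers tend to $1$. By (19) and Cauchy's inequality for $D'$, both bounds equal $D(1)+o(e_n+2^m)$. Hence
$$\mathbb P(S>0\mid\mathcal F_m)=p^*\exp\big(D(1)+o(e_n+2^m)\big)\qquad\text{on }E. \tag{22}$$
The last assertion of Lemma 12, applied to $S''$ with $y=-S'$ and $\theta=\theta^*$, gives on the whole space
$$\mathbb P(S>0\mid\mathcal F_m)\le Cp^*\exp\big(D(1)+2|S'|+o(e_n+2^m)\big). \tag{23}$$

**Step 5. Conclusion.** We have $|S'|\le C|\tau|\sum_{k\in\mathbb T_{m-1}}(1+|\varepsilon_{2k}|)$. Thus $\mathbb Ee^{c|S'|/|\tau|}\le e^{C2^m}$, and consequently
$$\mathbb E\big[e^{2|S'|}\mathbf 1_{E^c}\big]\le\exp\big(-c2^m|\tau|^{-1/2}\big).$$
Since $|Y_m|\le C2^m$, it follows that $\mathbb E[e^{Y_m+2|S'|}\mathbf 1_{E^c}]=o(\mathbb Ee^{Y_m})$. Taking expectations in (22) and (23), and using (20), we find
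$$\log\frac{\mathbb P(S>0)}{p^*}=F+\log\mathbb Ee^{Y_m}+O(V_m)+o(e_n+2^m). \tag{24}$$
The right-hand side is $o(z_n^2)$. So both probabilities equal $e^{-z_n^2/2+o(z_n^2)}=e^{-o(Nh)}$.

We now deal with the threshold $\varpi_n$. Uniformly in $y$, we have $Q\psi(y)=hQ(y,x)+O(h^2)\ge ch$ and $Q(\psi^2)(y)\le Ch$. Hence, for a small fixed $a>0$,
$$\mathbb E\big[e^{-a(\psi(X_{2k})+\psi(X_{2k+1}))}\mid X_k\big]\le e^{-cah}.$$
Conditioning generation by generation and applying Markov's inequality gives
$$\mathbb P\Big(\sum_{k\in\mathbb T_n}\psi(X_k)<Nh\varpi_n\Big)\le e^{-cNh}.$$
The same argument works in the independent model. Therefore $p_n(\delta)\sim\mathbb P(S>0)$ and $p_n^{\rm ind}(\delta)\sim p^*$.

By (24) and Lemma 13,
$$\log\frac{p_n(\delta)}{p_n^{\rm ind}(\delta)}=F+\Psi_n(t)+O(V_m)+o(e_n+2^m).$$
If $\rho>1/\sqrt2$, use (8), and let $n\to\infty$ and then $M\to\infty$. This gives (3). If $\rho\le1/\sqrt2$, then (3) follows from (9). In that case, Lemma 13 with $m=0$ and the bound $\omega_n^2\le V_0$ also give
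$$|\Psi_n(t)|\le C\big(V_0^{1/2}+V_0\big)=o(1+e_n).$$
∎

### 3.3. Proof of Theorem 6

Here $\bar\rho=\rho$ and $\omega_n\asymp Ntr_n$. Since $\omega_{n-m_0}\le1$, Lemma 13 and (6) give
$$|\Psi_n(t)|\le C2^{m_0}\omega_{n-m_0}.$$
This equals $C\omega_n$ if $m_0=0$, and is at most $C\omega_n^\kappa$ otherwise. The first inequality follows.

For the lower bound we force a whole generation into a favourable set. Controlling the first generations in this way is a familiar device for branching random walks; see for instance [16].

Let $x$ be regular, and put $\phi_j=t\chi_j/\omega_j$. These functions do not depend on $t$, are uniformly bounded, and satisfy $\nu(\phi_j)=0$. We use the identities
$$(2R-I)\chi_j=(2R)^j\bar q-\bar q,\qquad\chi_{j+1}=\bar q+2Q\chi_j.$$
By regularity, the first gives $|\phi_j|_\infty\ge c$ for large $j$. The second then gives $|Q\phi_j|_\infty\ge c$, whence $\int|\phi_j(y)|e^{-c_0|y|}dy\ge c$. As the $\phi_j$ are uniformly bounded and $\nu$ is positive and continuous, we get $\nu(|\phi_j|)\ge c$.

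Since $\phi_j$ is centered and bounded, there is $c_1>0$ such that $\nu(\phi_j\le-c_1)\ge c_1$ for large $j$. The set $\{\phi_j\le-c_1\}$ therefore meets a fixed compact interval in a set whose Lebesgue measure is bounded below. Now $G$ is positive and continuous, and $f_0,f_1$ are bounded. So there is $c_2>0$ such that, for all large $j$,
$$\mathbb P\big(\phi_j(X_{2k})\le-c_1,\ \phi_j(X_{2k+1})\le-c_1\mid X_k\big)\ge c_2. \tag{25}$$

Let $1\le m\le m_0$, and apply (25) with $j=n-m$ to every $k\in\mathbb G_{m-1}$. With probability at least $c_2^{2^{m-1}}$ we have $Y_m\ge c_12^m\omega_{n-m}$. By Lemma 13,
$$\Psi_n(t)\ge2^m\big(c_1\omega_{n-m}-C\big).$$

Suppose that $m_0>M$, and take $m=m_0-M$. The minimality of $m_0$ and the bound $n-m\ge cn$ give $\omega_{n-m}\ge c(2\rho)^M$. For a sufficiently large fixed $M$, we obtain
$$\Psi_n(t)\ge2^{m_0-M}\ge c\,\omega_n^\kappa.$$
If $m_0\le M$, then $\omega_n$ and $\Psi_n(t)$ are bounded, and it suffices to enlarge $C$. ∎

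### 3.4. Proof of the corollaries

*Corollary 7.* The sufficiency of (4) follows directly from Theorems 5 and 6.

Conversely, assume equivalence for every $\delta\neq 0$, and write $t=\delta^2s_n/(vN)$. Subtracting the expansions (3) at $\delta$ and $-\delta$ gives $e_n=o(1+d_n)$, because $A(x)\neq0$. Then (3) gives
$$\Psi_n(t)=o(1+d_n)\qquad\text{for every }\delta\ne0. \tag{26}$$

If $\rho\le1/\sqrt2$, then $d_n=0$ and so $e_n\to0$. By (9), $s_nr_n\le C\omega_n\le CV_0^{1/2}\to0$.

Let $\rho>1/\sqrt2$. By (26) and the lower bound of Theorem 6, $d_n$ is bounded. Hence $e_n\to0$, $\Psi_n(t)\to0$ and $\Psi_n(2t)\to0$. It follows that $\mathbb E(e^{-t\Sigma_n}-1)^2\to0$, so $t\Sigma_n\to0$ in probability. By Lemma 13 and (6), $t\Sigma_n$ is bounded in $L^2$, so it also tends to $0$ in $L^1$. On the other hand, (25) shows that
$$\mathbb E[t\Sigma_n\mid\mathcal F_1]\le Ct-2c_1\omega_{n-1}$$
with probability at least $c_2$. Therefore $\omega_{n-1}\to0$, that is, $s_nr_n\to0$. ∎

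*Corollary 8.* If $s_n\eta_n\to0$, then $e_n\to0$, and (21) gives $p_n^{\rm ind}(\delta)\sim1-\Phi(z_n)$. Sufficiency follows from Corollary 7. For necessity, (26) now follows from (3) whatever the value of $A(x)$, and the preceding argument applies. The last assertion follows from (3) and Theorem 6. ∎

## 4. Appendix

*Proof of Lemma 11.* The function $\inf_yQ(y,\cdot)$ is bounded below on compact sets. Doeblin's theorem gives the existence of $\nu$ and $\rho<1$. The identity $\nu=\int\nu(y)Q(y,\cdot)dy$ shows that $\nu$ is positive and smooth.

We have $Qa=\frac12\sum_{\iota=0,1}\tilde a_\iota\circ f_\iota$, where $\tilde a_\iota(u)=\int a(y)G_\iota(y-u)dy$. For $|a|_\infty\le1$, the functions $\tilde a_\iota$ are bounded and uniformly Lipschitz. Since the $f_\iota$ are bounded, the Arzelà–Ascoli theorem shows that $Q$, and hence $R$, is compact for the supremum norm.

Let $\rho>0$. Then $R$ has finitely many eigenvalues of modulus $\rho$, each of finite multiplicity, and the rest of its spectrum lies in a smaller disc. Among these eigenvalues, choose $\lambda$ with a Jordan block of maximal size $J+1$. Then $r_m\le C(m+1)^J\rho^m$.

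Let $\Pi$ be the spectral projection at $\lambda$, and put $B=(R-\lambda)^J\Pi\ne0$. In operator norm,
$$\Pi R^m=\binom mJ\lambda^{m-J}B+o(m^J\rho^m).$$
This gives the matching lower bound on $r_m$. It also shows that $x$ is regular whenever $Bq_x\ne0$, where $q_x=Q(\cdot,x)$.

The map $x\mapsto q_x$ is continuous and integrable for the supremum norm, and $Qa=\int a(x)q_x\,dx$. Since $BR=\lambda B$ and $R1=0$, we have $B1=0$ and $BQ=\lambda B\ne0$. So $x\mapsto Bq_x$ is continuous and not identically zero. When $G$ is Gaussian, this map extends to an entire function, because $f_0,f_1$ are bounded. Its zeros then have no accumulation point. ∎

*Proof of Lemma 12.* Let $\pi_n^\theta$ be the law of $Z_n$ tilted by $e^{\theta Z_n}$. Then
$$\mathbb P(Z_n>y)=e^{\Lambda_n(\theta)}\int_{(y,\infty)}e^{-\theta y'}\pi_n^\theta(dy'). \tag{27}$$
Esseen's concentration inequality bounds the mass of any unit interval by a constant times the integral over $[-1,1]$ of the modulus of the characteristic function. By (b),
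$$\sup_y\pi_n^\theta([y,y+1])\le C/z_n. \tag{28}$$
Summing over unit intervals in (27) proves the last assertion.

By (a) and Cauchy's inequalities, $\theta_n\to1$, $\Lambda_n'(\theta_n)=0$, $\Lambda_n''(\theta_n)\sim z_n^2$, and $\Lambda_n'''=O(z_n^2)$ near $1$. So the characteristic function of $\pi_n=\pi_n^{\theta_n}$, evaluated at $u/z_n$, tends to $e^{-u^2/2}$. By (b), it is dominated by $e^{-cu^2}$ for $|u|\le u_0z_n$. Fourier inversion gives
$$z_n\pi_n(\varphi)\to(2\pi)^{-1/2}\int\varphi$$
for every continuous integrable $\varphi$ whose Fourier transform has compact support.

Choose a strictly positive such function $\varphi_0$, for instance a sum of two Fejér kernels with no common zero. Apply the limit to $\varphi_0(y)e^{iuy}$ for each $u\in\mathbb R$. Lévy's continuity theorem shows that $z_n\pi_n$ converges vaguely to $(2\pi)^{-1/2}dy$. Together with (28), this gives
$$z_n\int_{(0,\infty)}e^{-\theta_ny}\pi_n(dy)\to(2\pi)^{-1/2},$$
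and (27) concludes the proof. ∎
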